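# Interchanges in Simple Bigraphs Covering a Supermodular Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bérczi and Frank extended the Gale–Ryser theorem to simple bipartite graphs covering a positively intersecting supermodular function. We prove that Ryser's interchange theorem extends to the same setting. Any two such graphs with the same degrees and $\gamma$ edges are connected by $O(\gamma^{3/2})$ interchanges, each of which preserves simplicity and the covering property. We also show that every unit exchange in the master base-polyhedron of Bérczi and Frank can be realized by changing a single edge. This gives a connectivity theorem under arbitrary bounds on the degrees and on the number of edges. Applications concern root-sets of disjoint branchings, matrices of large term rank, and unions of forests. The interchange theorem fails for positively crossing supermodular functions.

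## 1 Introduction

The theory of simple bipartite graphs (bigraphs) with prescribed degrees rests on two theorems from 1957. The Gale–Ryser theorem decides whether such a graph exists. Ryser's interchange theorem [12] shows that all of them can be obtained from any one by repeatedly replacing two edges $st,s't'$ with $st',s't$. The second theorem underlies the standard Markov chain for sampling these graphs, which Fu, Qin and Wang [5] recently proved to mix rapidly for all degree sequences.

Bérczi and Frank [1] generalized the first theorem. They require that every subset $Y$ of one node class have at least $p_T(Y)$ neighbours, where $p_T$ is positively intersecting supermodular. Their characterization implies Ryser's maximum term rank formula and a theorem on disjoint branchings of prescribed sizes. They also showed that the attainable degree vectors are, up to signs, the integral points of a base-polyhedron.

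Much less is known about the covering graphs themselves. Finding a cheapest one is **NP**-hard, so no tractable polyhedral description is to be expected. The existence proof, which relies on the arc-covering theorem of Frank and Jordán [4], offers no way to compare two solutions. This suggests a question that does not seem to have been raised: *does the interchange theorem survive the covering requirement?*

We show that it does (Theorem 14). If there are $\gamma$ edges, and $\kappa$ distinct positive degrees occur in the other node class, then $5\kappa\gamma$ interchanges suffice. The proof is algorithmic and uses no min-max theorem. We then let the degrees vary. Every class of covering bigraphs defined by bounds on the degrees and on the edge-number turns out to be connected by interchanges and single-edge changes (Theorem 18). As a by-product, we determine the edges common to all covering bigraphs with given degrees.

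The closest earlier results concern particular properties. Taylor [16] proved a switching theorem for connected graphs, and Schvöllner, Pastine and Jaume [15] proved one for forests and pseudoforests. The connectivity statement for forests is a special case of Corollary 21. Kobayashi, Mahara and Schwarcz [6] showed that unions of $k$ disjoint arborescences are connected by arc exchanges. Their objects and moves differ from ours, but we share with them the use of minimal tight sets to find feasible exchanges. The language of Section 3 is that of Schrijver's supermodular colourings [14]. Section 7 shows that three natural extensions of our theorem are false.

### 1.1 Notions and notation

Set-functions are integer-valued and vanish on the empty set. For a vector $m$, let $\widetilde m(X)=\sum_{x\in X}m(x)$, and let $\chi_x$ be the unit vector of $x$. A set-function $p$ is **positively intersecting supermodular** if the supermodular inequality
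$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$$
holds whenever $X\cap Y\ne\emptyset$ and $p(X),p(Y)>0$.

Let $S$ and $T$ be disjoint non-empty finite sets and $V=S\cup T$. A bigraph $G=(S,T;E)$ **covers** a set-function $p_T$ on $T$ if $|\Gamma_G(Y)|\ge p_T(Y)$ for all $Y\subseteq T$, where $\Gamma_G(Y)$ is the set of neighbours of $Y$. Outside Section 7, $p_T$ is positively intersecting supermodular.

A **realization** of $m=(m_S,m_T)$ is a simple bigraph covering $p_T$ whose degree vector is $m$. If one exists, $m$ is **realizable**. An **interchange** replaces two edges $st,s't'$ by two non-edges $st',s't$. A **shift** replaces an edge by a non-edge sharing an end-node with it. Two vectors on $V$ are **adjacent** if their difference has one of the forms
$$\chi_s-\chi_{s'},\qquad \chi_t-\chi_{t'},\qquad \pm(\chi_s+\chi_t)\qquad(s\ne s'\in S,\ t\neq t'\in T).$$

## 2 Background results

The statement to be generalized is the following.

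**Theorem 1** (Ryser [12]). *Any two simple bigraphs on $S\cup T$ with the same degree vector are connected by interchanges.*

The next result is used only in Section 5.2.

**Theorem 2** (Bérczi and Frank [1]). *If $p_T\le |S|$, there is an integral base-polyhedron $B_0\subseteq\mathbf R^V$, the master base-polyhedron, such that an integral vector $m$ is realizable exactly when $(m_S,-m_T)\in B_0$.*

If $x\ne y$ are integral points of an integral base-polyhedron, then it contains a point $x-\chi_u+\chi_w$ with $x(u)>y(u)$ and $x(w)<y(w)$; see [10, Chapter 4]. Iterating this exchange gives the following.

**Corollary 3.** *Any two realizable vectors are joined by a sequence of realizable vectors, lying coordinatewise between them, in which consecutive members are adjacent.*

A branching in a digraph is a spanning forest in which every in-degree is at most one. Its root-set consists of the nodes of in-degree zero. We write $\varrho_D(Y)$ for the number of arcs of $D$ entering $Y$.

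**Theorem 4** (Edmonds [3]). *A digraph $D$ has arc-disjoint branchings with root-sets $R_1,\dots,R_k$ if and only if every non-empty node set $Y$ meets at least $k-\varrho_D(Y)$ of the sets $R_j$.*

## 3 Colourings covering a supermodular function

Call a set-function $p$ on a finite set $\Omega$ **admissible** if the supermodular inequality holds for all intersecting $X,Y$ with $p(X),p(Y)\ge2$. We fix such a function throughout this section.

A **colouring** is a map $\varphi:\Omega\to S$. A set $Z$ is **deficient** if $|\varphi(Z)|<p(Z)$, and $\varphi$ is a **cover** if no set is deficient. The colouring $\varphi[e\to l]$ arises by giving $e$ the colour $l$. The **swap** $\varphi[e\leftrightarrow y]$ exchanges the colours of $e$ and $y$.

### 3.1 Tight sets and blocking sets

Let $\varphi$ be a cover. A set $Z$ is **tight** if $|\varphi(Z)|=p(Z)\ge2$. An element of $Z$ is **alone** in $Z$ if no other element of $Z$ has its colour. For any two covers $\varphi,\psi$, the definitions give:

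$$\text{if $Z$ is $\psi$-tight and $\varphi(Z)\subseteq\psi(Z)$, then $\varphi(Z)=\psi(Z)$ and $Z$ is $\varphi$-tight.}\tag{1}$$

**Lemma 5.** *Let $X$ and $Y$ be intersecting tight sets.*

**(A)** *$X\cup Y$ is tight.*

**(B)** *Every common colour of $X$ and $Y$ occurs in $X\cap Y$. If there are at least two, then $X\cap Y$ is tight.*

**(C)** *If $e$ is alone in $X$ and its colour occurs in $Y$, then $e\in Y$.*

*Proof.* We have
$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\le|\varphi(X\cap Y)|+|\varphi(X\cup Y)|$$
$$\le|\varphi(X)\cap\varphi(Y)|+|\varphi(X)\cup\varphi(Y)|=p(X)+p(Y).$$
Equality throughout gives (A) and (B), and (C) follows from (B). •

Let $l\ne\varphi(e)$. A set $Z$ **blocks** $(e,l)$ if it is deficient for $\varphi[e\to l]$. Equivalently, $Z$ is tight, $e$ is alone in $Z$, and $l$ occurs in $Z$. If there is no such set, $e$ is **movable** to $l$. Otherwise let $A_\varphi(e,l)$ be a minimal blocking set. By Lemma 5(B),

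$$\text{$A_\varphi(e,l)$ is included in every tight set that contains $e$ and in which $l$ occurs.}\tag{2}$$

In particular, it is unique. Whether a set blocks depends only on the colours inside it, so

$$\text{if a cover $\psi$ agrees with $\varphi$ on $A_\varphi(e,l)$, then $A_\psi(e,l)=A_\varphi(e,l)$.}\tag{3}$$

**Lemma 6.** **(A)** *If colour $i$ has more elements than colour $j$, then some element of colour $i$ is movable to $j$.*

**(B)** *If $(e,l)$ is blocked and $y\in A_\varphi(e,l)$ has colour $l$, then $\varphi[e\leftrightarrow y]$ is a cover.*

*Proof.* (A) By Lemma 5(C), the sets $A_\varphi(e,j)$ belonging to different elements $e$ of colour $i$ are disjoint. Each contains an element of colour $j$, so they cannot all exist.

(B) Suppose that $Z$ is deficient after the swap. Then $Z$ contains exactly one of $e$ and $y$. Before the swap, it is tight and contains both colours $\varphi(e)$ and $l$. If $e\in Z$, then (2) gives $y\in Z$. If $y\in Z$, then $Z$ intersects $A_\varphi(e,l)$, and Lemma 5(C) gives $e\in Z$. Both cases are contradictory. •

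A repeated colour in a minimal blocking set allows us to remove an obstruction by one swap.

**Lemma 7.** *Suppose that a colour $i\ne l$ occurs at least twice in $B=A_\varphi(e,l)$.*

**(A)** *There is an element $x\in B$ of colour $i$ such that $\varphi[e\leftrightarrow x]$ is a cover in which $e$ is movable to $l$.*

**(B)** *If $f\in B$ has colour $i$ and $(f,l)$ is blocked, then there is an element $y\in B$ of colour $l$ such that $\varphi[e\leftrightarrow y]$ is a cover in which $f$ is movable to $l$.*

*Proof.* Let $r=\varphi(e)$. Since $e$ is alone in $B$, we have $r\neq i$. Note that a swap inside $B$ leaves $B$ tight.

(A) The set $B$ blocks $(e,i)$. Choose $x\in A_\varphi(e,i)\subseteq B$ of colour $i$. By Lemma 6(B), $\varphi'=\varphi[e\leftrightarrow x]$ is a cover.

Suppose that $Z=A_{\varphi'}(e,l)$ exists. Then $Z\subseteq B$ by (2), and $Z\ne B$ because $e$ is not alone in $B$ under $\varphi'$. We have $|\varphi(Z)|=|\varphi'(Z)|$. This is clear if $x\in Z$. If $x\notin Z$, then under either colouring $e$ is the only element of $Z$ with colour in $\{r,i\}$. Thus $Z$ is $\varphi$-tight and contains $e$ and the colour $l$, contradicting (2).

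(B) Let $A=A_\varphi(f,l)$. By (2), $A\subseteq B$. The inclusion is proper, since $f$ is not alone in $B$. Hence $e\notin A$, again by (2). Choose $y\in A$ of colour $l$. Then $\varphi'=\varphi[e\leftrightarrow y]$ is a cover.

Suppose that $Z=A_{\varphi'}(f,l)$ exists. Then $Z\subseteq B$. Moreover, $A\cup Z\ne B$, since $f$ is alone in both $A$ and $Z$. Define
$$p'(X)=p(X)-|\varphi(X)-\{r,l\}|.$$
The subtracted term is submodular and is the same for $\varphi$ and $\varphi'$. Every proper subset $X$ of $B$ satisfies $p'(X)\le1$. Indeed, otherwise $X$ would be $\varphi$-tight with both colours $r,l$, and would therefore contain $e$, contrary to (2).

It follows that $p'(A)=p'(Z)=1$. In particular, $r\notin\varphi'(Z)$, so $y\notin Z$. Since $f\in A\cap Z$, admissibility gives
$$p'(A\cap Z)\ge p'(A)+p'(Z)-p'(A\cup Z)\ge1.$$
Under $\varphi$, the colour $r$ does not occur in $A\cap Z$. Therefore $l$ occurs there, and $A\cap Z$ is tight. It blocks $(f,l)$ and avoids $y$, contradicting the minimality of $A$. •

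Given $F\subseteq\Omega$, call a set **clean** if each of its elements belonging to $F$ is alone in it. Parts (A) and (C) of Lemma 5 show that

$$\text{the union of two intersecting clean tight sets is clean and tight.}\tag{4}$$

### 3.2 Bringing one element into a colour class

**Theorem 8.** *Let $\varphi$ and $\varphi^*$ be covers with the same class sizes $m(i)$ $(i\in S)$, and let $\kappa$ be the number of distinct positive values of $m$. Let $W$ be the set of elements having a given colour $s$ in both covers, and suppose that $\varphi^*(v)=s\ne\varphi(v)$. There is a sequence of at most $5\kappa$ swaps, starting from $\varphi$ and passing only through covers, with the following properties.*

**(A)** *No element of $W$ is recoloured, and the last swap gives $v$ the colour $s$.*

**(B)** *Every earlier swap involving the colour $s$ takes place inside a currently tight set disjoint from $W$.*

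*Proof.* From now on, $\varphi$ denotes the current cover and $D=\varphi^{-1}(s)-W$. Call $\varphi$ **final** if $\varphi(v)=s$. Call it **ready at $j$** if $\varphi(v)=j\ne s$ and $v$ is movable to $s$. We shall make $\varphi$ ready at colours with smaller and smaller classes until it becomes final.

**Claim 9.** *Suppose that $(v,s)$ is blocked, and let $B=A_\varphi(v,s)$. If $B$ meets $D$, one swap makes $\varphi$ final. If a colour $i\ne s$ occurs at least twice in $B$, one swap makes $\varphi$ ready at $i$. At least one of these cases occurs.*

*Proof.* The first two statements follow from Lemmas 6(B) and 7(A). If neither case occurs, then $B$ meets $W$ and $p(B)=|B-W|+1$. But $\varphi^*$ is constant on $W+v$, so $|\varphi^*(B)|\le|B-W|$, a contradiction. •

After at most one swap, we may therefore assume that $\varphi$ is ready at some colour $j$. We start a **round** by setting
$$U=\{i\in S-s:m(i)<m(j)\},\qquad L=S-s-U.$$
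These sets stay fixed during the round. The round **succeeds** when the current cover is final or is ready at a colour in $U$.

Whenever $\varphi$ is ready at a colour in $L$, put
$$\psi=\varphi[v\to s],\qquad F=D\cup\varphi^{-1}(U).$$
Then $\psi$ is a cover, and cleanness will refer to $\psi$ and $F$. A colour $l\in L$ is **closed** if every element of $F$ lies in a clean $\psi$-tight set in which $l$ occurs. Otherwise it is **open**. By (2), $l$ is closed exactly when all the sets $A_\psi(e,l)$ $(e\in F)$ exist and are clean.

**Claim 10.** *Some colour in $L$ is open.*

*Proof.* Suppose not. By (4), the maximal clean $\psi$-tight sets meeting $F$ are disjoint. Denote them by $Z_1,\dots,Z_q$. They cover $F$, and each contains every colour of $L$. If $h$ of them meet $W+v$, cleanness gives
$$\sum_{k=1}^q p(Z_k)=\sum_{k=1}^q|\psi(Z_k)|=q|L|+\widetilde m(U)+|D|+h.$$
The class of $s$ under $\varphi^*$ consists of $W+v$ and $|D|-1$ further elements. Consequently,
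$$\sum_{k=1}^q|\varphi^*(Z_k)|\le q|L|+\widetilde m(U)+(|D|-1)+h,$$
contradicting that $\varphi^*$ is a cover. •

In the next two claims, $\varphi$ is ready at $j\in L$. Since $\psi[v\to j]=\varphi$,

$$\text{no set blocks $(v,j)$ for $\psi$.}\tag{5}$$

**Claim 11.** *Suppose that $\psi(b)\notin\{s,j\}$, and that $B=A_\psi(b,j)$ exists and contains $v$. Then $\varphi_1=\varphi[b\leftrightarrow v]$ is a cover. If $B$ is not clean, two swaps suffice for the round to succeed.*

*Proof.* As $j\in\psi(B)$, (1) shows that $B$ also blocks $(b,j)$ for $\varphi$. If $A_\varphi(b,j)$ avoided $v$, it would equal $B$ by (3), which is impossible. Thus it contains $v$, and $\varphi_1$ is a cover by Lemma 6(B).

The colourings $\varphi_1[v\to s]$ and $\psi[b\to j]$ coincide. Hence $A_{\varphi_1}(v,s)=B$. If $B$ is not clean, then either it meets $D$, or some colour of $U$ is repeated in it under $\psi$. Such a colour differs from $\psi(b)$, so it is also repeated under $\varphi_1$. Apply Claim 9 to $\varphi_1$. •

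**Claim 12.** *Suppose that an element $c$ of colour $i\notin\{s,j\}$ is movable to $j$ for $\psi$.*

**(A)** *At most two swaps between the colours $i$ and $j$ make $\varphi$ ready at $i$.*

**(B)** *If $i\in L$ is open, then with at most two swaps we can either make the round succeed, or make $\varphi$ ready at $i$ with $i$ still open.*

*Proof.* If $v$ is movable to $i$ for $\psi$, put $b=c$. Otherwise let $A=A_\psi(v,i)$ and choose $b\in A$ of colour $i$. In the latter case $j\notin\psi(A)$, by (5). For part (B), observe that recolouring between two colours of $L$ affects neither $F$ nor cleanness.

*Case 1: $b$ is movable to $j$ for $\psi$.* Let $\psi'=\psi[b\to j]$. By (1), every $\psi'$-tight set $Z$ in which $i$ occurs is $\psi$-tight and satisfies $\psi(Z)=\psi'(Z)$.

Suppose that such a set $Z$ blocks $(v,i)$ for $\psi'$. Then it does so for $\psi$, so $A$ exists and $b\in A\subseteq Z$. Hence $j\in\psi'(Z)=\psi(Z)$, contradicting (5). Therefore
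$$\psi'[v\to i]=\varphi[b\leftrightarrow v]$$
is a cover, ready at $i$. The same observation on tight sets shows that $i$ stays open in (B).

*Case 2: $B=A_\psi(b,j)$ exists.* Now $b\ne c$, so $A$ exists. The set $A\cup B$ is $\psi$-tight and contains the colour $j$. By (5), $v$ is not alone in it, so $s$ occurs in $B$. Lemma 5(C) gives $v\in B$, and then (2) gives $A\subseteq B$. Also $c\notin B$, since $b$ is alone in $B$.

Choose $y\in B$ with $\psi(y)=j$. By (3) and Lemma 6(B),
$$\psi'=\psi[c\to j][b\leftrightarrow y]$$
is a cover. The set $A$ is $\psi'$-tight: the only change inside it is that its unique element $b$ of colour $i$ receives the previously absent colour $j$.

Suppose that $Z$ blocks $(v,i)$ for $\psi'$. Then $Z\cup A$ is $\psi'$-tight, both $i$ and $j$ occur in it, and $v$ is alone in it. By (1), it blocks $(v,j)$ for $\psi$, contradicting (5). Thus
$$\psi'[v\to i]=\varphi[b\leftrightarrow v][c\leftrightarrow y]$$
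is a cover, ready at $i$. The intermediate colouring is a cover by Claim 11. This proves (A).

For (B), we may assume by Claim 11 that $B$ is clean. Let $Z$ be a clean $\psi'$-tight set in which $i$ occurs. If $Z\cap B=\emptyset$, then $\psi(Z)\subseteq\psi'(Z)$. Otherwise $Z\cup B$ is clean and $\psi'$-tight by (4), and it contains both colours $i,j$. In either case, (1) shows that $Z$ is included in a clean $\psi$-tight set in which $i$ occurs. Hence $i$ stays open. •

We can now complete the round. Choose an open colour $l\in L$ by Claim 10. If $l\ne j$, then under $\psi$ the classes of $l$ and $j$ have sizes $m(l)\ge m(j)$ and $m(j)-1$. By Lemma 6(A), Claim 12(B) applies with $i=l$. Thus, after at most two swaps, either the round has succeeded or $\varphi$ is ready at an open colour of $L$. Denote this colour again by $j$. There are two possibilities.

**(a)** *Some $f\in F$ is movable to $j$ for $\psi$.* If $f\in D$, then $\psi[f\to j]=\varphi[f\leftrightarrow v]$ is a final cover. Otherwise $\psi(f)\in U$, and the round succeeds by Claim 12(A).

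**(b)** *No element of $F$ is movable to $j$ for $\psi$.* Since $j$ is open, some $B=A_\psi(e,j)$ with $e\in F$ is not clean. If $v\in B$, then $\psi(e)\ne s$, because $e$ is alone in $B$. In this case the round succeeds by Claim 11.

Suppose that $v\notin B$, and choose $f\in F\cap B$ which is not alone in $B$. Lemma 7(B) provides $y\in B$ of colour $j$ such that $\psi[e\leftrightarrow y]$ is a cover in which $f$ is movable to $j$. By (3) and Lemma 6(B), $\varphi[e\leftrightarrow y]$ is also a cover. It is ready at $j$, and (a) applies to it.

The swap $e\leftrightarrow y$ just described is the only one that can involve the colour $s$ without producing a final cover. When it does, $e\in D$ is alone in $B$, so $B\cap W=\emptyset$. A swap producing a final cover always exchanges $v$ with an element of $D$. This establishes properties (A) and (B) of the theorem.

A round uses at most five swaps, and at most four if it ends with a final cover. The class size of the starting colour decreases strictly from round to round. Hence the total number of swaps is at most $1+5(\kappa-1)+4=5\kappa$. • •

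### 3.3 Connecting two covers

**Theorem 13.** *Any two covers of an admissible function with the same class sizes are connected through covers by at most $5\kappa|\Omega|$ swaps, where $\kappa$ is the number of distinct positive class sizes.*

*Proof.* Fix a colour $s$, and let $R$ be its class in the target cover. After at most $|R|$ applications of Theorem 8, the current class of $s$ equals $R$. For $Z\subseteq\Omega-R$, define
$$p_R(Z)=\max\{p(Z\cup Q)-\min(1,|Q|):Q\subseteq R\}.$$
A colouring of $\Omega-R$ by $S-s$ covers $p_R$ exactly when its extension by the class $R$ covers $p$. The function $p_R$ is admissible: apply the inequality for $p$ to two maximizing sets, and use the submodularity of $\min(1,|Q|)$. Induction on $|S|$ completes the proof. •

## 4 The interchange theorem for degree-specified bigraphs

**Theorem 14.** *Let $p_T$ be positively intersecting supermodular, and let $G,G'$ be simple bigraphs covering $p_T$ with the same degree vector $m$. Let $\gamma$ be their number of edges, and let $\kappa$ be the number of distinct positive values of $m_S$. Then $G$ can be transformed into $G'$ by at most*
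$$5\kappa\gamma\le5\sqrt2\,\gamma^{3/2}$$
*interchanges so that every intermediate bigraph is simple and covers $p_T$.*

*Proof.* Since $G$ covers $p_T$, we have $p_T(\{t\})\le m(t)$. As in [1], let $p_T^+$ arise by raising the value of each singleton $\{t\}$ to $m(t)$. A singleton is included in every set it intersects, so $p_T^+$ is again positively intersecting supermodular.

Take disjoint sets $C_t$ of size $m(t)$ $(t\in T)$. Put $C(Y)=\bigcup_{t\in Y}C_t$ and $\Omega=C(T)$. Define
$$p(Z)=\max\{p_T^+(Y):C(Y)=Z\},\tag{6}$$
with $p(Z)=0$ if there is no such $Y$. The map $Y\mapsto C(Y)$ preserves unions and intersections, so $p$ is admissible.

Given a colouring $\varphi:\Omega\to S$, join each $t\in T$ to the nodes of $\varphi(C_t)$. The colouring covers $p$ exactly when it is injective on every $C_t$ and this bigraph covers $p_T$. Hence the covers with class sizes $m_S$ represent precisely the realizations of $m$.

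A swap between two such covers leaves the bigraph unchanged if it takes place inside one $C_t$, and otherwise it is an interchange. Theorem 13 now gives the required sequence. Finally, $\kappa(\kappa+1)/2\le\gamma$ implies $\kappa\le\sqrt{2\gamma}$. •

The construction needs only to test movability and to find the sets $A_\varphi(e,l)$. It is therefore a polynomial algorithm, given a subroutine that finds a minimal deficient set or reports that none exists.

For bounded $\kappa$, the estimate is optimal up to a constant factor. Indeed, two perfect matchings whose union is a single circuit are $\gamma-1$ interchanges apart.

## 5 Degree and edge-number constraints

### 5.1 Adjacent points of the master base-polyhedron

Theorem 2 relates the degree vectors of covering bigraphs. The next result carries this relation over to the graphs.

**Theorem 15.** *Any two adjacent realizable vectors $m,m'$ have realizations that differ by one shift, or by the addition or deletion of one edge.*

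*Proof.* Up to exchanging $m$ and $m'$, there are three cases.

**Case 1: $m'=m-\chi_s+\chi_{s'}$ with $s,s'\in S$.** Either $m(s)>m(s')$ or $m'(s')>m'(s)$, so by symmetry assume the former. Apply Lemma 6(A) to a cover of (6) representing a realization of $m$. Moving an element from colour $s$ to colour $s'$ is the required shift.

**Case 2: $m'=m+\chi_t-\chi_{t'}$ with $t,t'\in T$.** For each $u\in T$, take a set $C_u$ of size $\max\{m(u),m'(u)\}$ and a further element $w_u$, all disjoint. Let $W=\{w_u:u\in T\}$. Define
$$p\Big(\bigcup_{u\in Y}(C_u+w_u)\Big)=p_T(Y)+1\quad(\emptyset\ne Y\subseteq T),\qquad p(C_u)=|C_u|,$$
and let $p$ be zero elsewhere. This function is admissible.

Add a new colour $s_0$. Consider the covers with class sizes $m_S$ on $S$ whose class of $s_0$ is $W+a$ for some element $a\notin W$. After this class is discarded, they represent the realizations of $m$ when $a\in C_t$, and those of $m'$ when $a\in C_{t'}$.

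Apply Theorem 8 to the colour $s_0$, starting from a cover of the first kind, with a target whose class of $s_0$ is $W+v$ for some $v\in C_{t'}$. Every tight set disjoint from $W$ is one of the sets $C_u$. By Theorem 8(B), the extra element of colour $s_0$ stays in $C_t$ until the last swap. That swap exchanges it with $v$, and so replaces an edge $jt'$ by $jt$.

**Case 3: $m'=m+\chi_s+\chi_t$.** It suffices to find a realization of $m$ avoiding $st$. Suppose that there is none.

Let $L$ be the set of nodes joined to $t$ in every realization of $m$, and let $U=S-L$. Then $s\in L$. Also $U\ne\emptyset$, since $|L|\le m(t)<m'(t)\le|S|$. Choose $h\in U$ with $m(h)$ maximum. We use the function (6) belonging to $m$, and call a cover **special** if its class sizes are $m_S$ and $h$ does not occur in $C_t$. Special covers exist because $h\notin L$.

**Claim 16.** *In a special cover $\varphi$, no element with colour in $U$ is movable to a colour in $L$.*

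*Proof.* Suppose that $f$, of colour $i\in U$, is movable to $l\in L$. Let $a$ be the element of colour $l$ in $C_t$. Covers are injective on $C_t$, so $f\notin C_t$.

The element $a$ is movable to $h$, since otherwise Lemma 6(B) would give a realization of $m$ avoiding $lt$. Let $\varphi_1=\varphi[a\to h]$. By (1), a set blocking $(f,l)$ for $\varphi_1$ would also block it for $\varphi$. Hence $\varphi_2=\varphi_1[f\to l]$ is a cover, and $l\notin\varphi_2(C_t)$.

If $i=h$, then $\varphi_2$ has class sizes $m_S$. Otherwise the classes of $h$ and $i$ have sizes $m(h)+1>m(i)-1$, and Lemma 6(A) restores the sizes $m_S$ without affecting the class of $l$. In both cases we obtain a realization of $m$ avoiding $lt$, contrary to $l\in L$. •

Fix a special cover $\varphi$ and let $F=\varphi^{-1}(U)$. For $e\in F-C_t$ and $l\in L$, the set $A_\varphi(e,l)$ exists by Claim 16.

This set is disjoint from $C_t$. Otherwise, having the form $C(Y)$, it would include $C_t$, and Lemma 6(B) would remove the edge $lt$. It is also clean. Otherwise Lemma 7(B) would give a swap inside it, producing a special cover that violates Claim 16.

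Merge these sets as long as two of them intersect. By (4), we obtain disjoint clean tight sets $Z_1,\dots,Z_q$, where possibly $q=0$. They avoid $C_t$, they cover $F-C_t$, and each contains every colour of $L$. Thus
$$\sum_{k=1}^q\big(p(Z_k)-|L|\big)=|F-C_t|=\widetilde m(U)-\big(m(t)-|L|\big).\tag{7}$$

Let $T_k=\{u\in T:\emptyset\ne C_u\subseteq Z_k\}$, and let $G'$ realize $m'$. Since $m$ and $m'$ agree on $T-t$, we have $|\Gamma_{G'}(T_k)|\ge p(Z_k)$. Therefore $G'$ has at least $p(Z_k)-|L|$ edges between $U$ and $T_k$. It also has at least $m(t)+1-|L|$ edges between $U$ and $t$. By (7), at least $\widetilde m(U)+1$ of its edges meet $U$. This is impossible, as $m'$ agrees with $m$ on $U$. • •

Adding an edge never destroys the covering property. Case 3 therefore gives the following extension of Ryser's description of invariant 1's [13, Chapter 6].

**Corollary 17.** *Let $m$ be realizable. An edge $st$ belongs to every realization of $m$ if and only if $m+\chi_s+\chi_t$ is not realizable.* •

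### 5.2 Lower and upper bounds

**Theorem 18.** *Let $f_V\le g_V$ be bounds on $V$, and let $\alpha\le\beta$. Consider the class of simple bigraphs $G=(S,T;E)$ covering $p_T$ for which*
$$f_V\le d_G\le g_V\quad\text{and}\quad\alpha\le|E|\le\beta.$$
*Any two members are connected within this class by interchanges, shifts, and additions or deletions of single edges.*

*Proof.* By Theorems 14 and 15, it suffices to connect their degree vectors $m,m'$ by a sequence of adjacent realizable vectors obeying the bounds.

First suppose that the edge-numbers are equal. If $m_S\ne m'_S$, choose $s,s'\in S$ with $m(s)>m'(s)$ and $m(s')<m'(s')$. If $m(s)>m(s')$, then $m-\chi_s+\chi_{s'}$ is realizable by Lemma 6(A). Otherwise $m'(s')>m'(s)$, and $m'+\chi_s-\chi_{s'}$ is realizable. Either step obeys the bounds and brings the two vectors closer. Once they agree on $S$, Corollary 3 connects them without changing the edge-number.

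Now let the edge-numbers be $\gamma<\gamma'$. The sequence given by Corollary 3 obeys the degree bounds. For every integer $h$ with $\gamma\le h<\gamma'$, it contains two adjacent vectors with edge-numbers $h$ and $h+1$. The previous paragraph links these pairs to one another and to $m$ and $m'$, using only edge-numbers between $\gamma$ and $\gamma'$. •

## 6 Branchings, term rank and forests

### 6.1 Root-sets of branchings with prescribed sizes

Let $D$ be a digraph on $n$ nodes, and let $\mu_1,\dots,\mu_k$ be given. Call $(R_1,\dots,R_k)$ a **root system** if $D$ has arc-disjoint branchings $B_1,\dots,B_k$ with these root-sets and with $|B_j|=\mu_j$. A **trade** exchanges a node of $R_i-R_j$ with a node of $R_j-R_i$. A **replacement** changes one node of one root-set. The arcs of the branchings may be chosen afresh after each step.

**Corollary 19.** *Any two root systems are connected through root systems by trades and replacements. If every node is a root equally often in the two systems, then at most $5\kappa\sum_j(n-\mu_j)$ trades suffice, where $\kappa$ is the number of distinct sizes $\mu_j$.*

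*Proof.* Following [1], let $T$ be the node set of $D$, let $S=\{1,\dots,k\}$, and join $j$ to the nodes of $R_j$. By Theorem 4, root systems correspond to the simple bigraphs with $d_G(j)=n-\mu_j$ that cover the intersecting supermodular function $p_T(Y)=k-\varrho_D(Y)$ $(Y\ne\emptyset)$. Apply Theorems 18 and 14. •

### 6.2 Term rank and forest requirements

**Corollary 20.** *Any two $(0,1)$-matrices with the same row and column sums and with term rank at least $\ell$ are connected by interchanges that keep the term rank at least $\ell$. In particular, the matrices of maximum term rank with given row and column sums are connected among themselves.*

*Proof.* By the deficiency form of Hall's theorem, the corresponding bigraph has a matching of size $\ell\le|T|$ exactly when it covers $p_T(Y)=\ell-|T-Y|$ $(Y\ne\emptyset)$. Apply Theorem 14. •

Likewise, Lovász [9] proved that a bigraph covers $p_T(Y)=|Y|+1$ $(Y\ne\emptyset)$ exactly when it includes a forest with degree two at every node of $T$. Theorem 14 therefore applies to the wooded hypergraphs of [1], with prescribed degrees and hyperedge sizes.

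For a loopless multigraph, a **switch** replaces edges $ab,cd$ by $ad,cb$ without creating a loop. Let $i(Y)$ denote the number of edges induced by $Y$.

**Corollary 21.** *Let $b$ be submodular on intersecting subsets of $T$. Consider two loopless multigraphs on $T$ with the same degrees and $N$ edges, both satisfying $i(Y)\le b(Y)$ for all non-empty $Y$. They are connected by at most $10N$ switches preserving these inequalities.*

*Proof.* Pass to the incidence bigraphs, in which $S$ indexes the edges. Here $\kappa=1$, $\gamma=2N$ and $|\Gamma(Y)|=\widetilde m_T(Y)-i(Y)$. Apply Theorem 14 to $p_T=\widetilde m_T-b$. An interchange either performs a switch or leaves the multigraph unchanged. •

For $b(Y)=k(|Y|-1)$, the inequalities characterize unions of $k$ forests, by a theorem of Nash-Williams [11]. Thus the multigraphs with given degrees that decompose into $k$ forests, or into $k$ spanning trees, are connected by linearly many switches. The case $k=1$ appears, with a better bound, in [15].

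## 7 Extensions that fail

**Crossing supermodular functions.** Two subsets $X,Y$ of $T$ cross if $X\cap Y$, $X-Y$, $Y-X$ and $T-(X\cup Y)$ are all non-empty. Theorem 14 becomes false if the supermodular inequality is required only for crossing sets of positive value.

Let $S=\{s_1,s_2,s_3,h_1,h_2\}$ have degrees $9,6,3,1,1$. Let $T=P_1\cup P_2$, where the nodes of $P_i=\{c_i,x_i,y_i,u_i,u_i'\}$ have degrees $3,2,1,2,2$. Put $Z_i=\{y_i,u_i,u_i'\}$. For $i=1,2$, define
$$p_T(Z_i)=3,\qquad p_T(P_i)=4,\qquad p_T(T-t)=5\quad(t\in\{c_i,u_i,u_i'\}),$$
and let $p_T$ be zero elsewhere. No two sets of positive value cross.

In any realization, the set $H$ of neighbours of $\{h_1,h_2\}$ consists of one node from $\{x_1,y_1\}$ and one from $\{x_2,y_2\}$. If $H=\{x_1,x_2\}$, then $s_3$ needs a neighbour in each of $\{c_1\},\{c_2\},Z_1,Z_2$, which exceeds its degree. If $H=\{y_1,y_2\}$, then only eight nodes are available to $s_1$. Hence $H$ is $\{x_1,y_2\}$ or $\{y_1,x_2\}$.

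The first possibility is realized by the edges $h_1x_1,h_2y_2$ together with
$$\Gamma(s_1)=T-y_2,\qquad\Gamma(s_2)=\{c_1,c_2,u_1',x_2,u_2,u_2'\},\qquad\Gamma(s_3)=\{c_1,c_2,u_1\}.$$
The second occurs by symmetry. An interchange changes at most one element of $H$, so the two kinds of realization cannot be connected.

**Two functions.** Schrijver's existence theorem [14] treats two intersecting supermodular functions simultaneously, but Theorem 13 has no such extension. The proper 2-edge-colourings of a circuit of length four are the common covers of two such functions, one for each node class. There are two of them, and they differ on all four edges.

**A matroid on $S$.** In [2], Bérczi and Frank extended their existence theorem by replacing $|\Gamma_G(Y)|$ with the rank of $\Gamma_G(Y)$ in a matroid on $S$. Take $|T|=2$, and require the neighbours of each node of $T$ to form a basis. Realizations are then pairs of bases with a prescribed multiset union, and interchanges are symmetric exchanges. Larson's counterexample to White's conjecture [7, Example 1.4] shows that such pairs need not be connected.

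Two questions remain open in the setting of Theorem 14. We do not know whether $O(\gamma)$ interchanges always suffice, as they do without the covering requirement [8]. We also do not know whether the interchange chain restricted to covering bigraphs, which is irreducible by Theorem 14, mixes rapidly.
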